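\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newcommand{\Prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bias}{\mathrm{bias}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Predictive PAC Learning from Symmetry Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Exchangeability guarantees distribution-free learning of every class of finite
VC dimension. Stationarity of a time series guarantees no rate even for a
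single event, and the usual remedy is to assume mixing. We show that on other
index sets no remedy is needed. There is an explicit finitely generated group
such that every stationary random field indexed by it admits predictive PAC
learning of every VC class, with the IID sample complexity. This includes
fields in which one observation determines all the others. For fields indexed
by $\SL_m(\Z)$ there is a threshold: stationarity suffices for every class whose
entropy exponent or VC dimension is at most $m/3$, and fails for a class whose
entropy exponent is $O(m)$. Kazhdan's property (T) is necessary for learning
all VC classes, but not sufficient. The first result extends to real-valued
classes with a finite entropy integral, while no countably infinite group can
handle all classes of finite fat-shattering dimension.
\end{abstract}

\section{Introduction}

Distribution-free bounds for dependent data nearly always rest on some
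independence which survives in the data. It may be asymptotic independence, as
for absolutely regular sequences \cite{Yu,KV,MR}. It may be weak interaction, as
under Dobrushin's condition, for which sharp rates have recently been found
\cite{Dagan,Chen}. Or it may be the conditional independence supplied by a
representation theorem, as for exchangeable sequences and arrays
\cite{BR,Pestov,CM}. Under stationarity alone, VC classes still obey a uniform
law of large numbers \cite{AN,vH}, but it comes with no rate.

Shalizi and Kontorovich \cite{SK} approached such results through the
decomposition of a symmetric process into extremal ones. They argued that the
learner's target should be the expectation conditional on the invariant
$\sigma$-field, and showed that any bound shared by the extremal processes then
passes to their mixtures. For exchangeable sequences this yields the IID sample
complexity from nothing but a symmetry. For stationary sequences, the extremal
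processes have to be restricted by a mixing condition. Which symmetries, then,
need no such restriction? One might guess that a symmetry can only help by
forcing conditional independence, as in de Finetti's theorem. We show that this
guess is wrong.

\paragraph{Main results}
We study random fields indexed by a countable group, assuming only
stationarity. We construct a finitely generated group for which all VC classes
obey a uniform ergodic theorem at a rate depending only on the VC dimension
(Theorem \ref{thm:main}), and are learned with the IID sample complexity
(Corollary \ref{cor:iid}). For $\SL_m(\Z)$, we show that the entropy exponent up
to which stationarity suffices is of exact order $m$, and that some VC classes
are out of reach (Theorems \ref{thm:sl} and \ref{thm:sllower}). Finally, we show
that no infinite group extends the first result to all uniform
Glivenko-Cantelli classes (Theorem \ref{thm:fat}). As far as we know, these are
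the first distribution-free rates for general VC classes which hold for all
stationary fields on an infinite group.

\paragraph{Notation}
Observations take values in a standard Borel space $\mathcal{X}$. A {\em class}
$\F$ is a countable\footnote{Some such restriction is unavoidable, since the
orbits of a countable group form a class of VC dimension one; see
\cite[\S 1.2]{AN}.} family of measurable functions with values in $[0,1]$. Let
$N:(0,1]\to[1,\infty)$ be non-increasing. We say that $\F$ {\em obeys} $N$ if,
for every probability measure $Q$ and every $\eta$, it has an $\eta$-net in
$L_1(Q)$ consisting of at most $N(\eta)$ functions with values in $[0,1]$. This
is preserved by composing $\F$ with a measurable map. The {\em entropy exponent}
of $\F$ is the infimum of the $\nu$ for which $\F$ obeys $A\eta^{-\nu}$ for some
$A$. By Haussler's theorem \cite{Haussler}, a class of VC dimension, or of
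pseudo-dimension, at most $d$ (we take $d\geq 1$) obeys
\begin{equation}
N(\eta)=(30/\eta)^d \label{eq:haussler}
\end{equation}
Points $x_i$ are {\em $\gamma$-shattered} if there are levels $\ell_i$ such that,
for every set $S$ of indices, some $f\in\F$ has $f(x_i)\geq \ell_i+\gamma$ for
$i\in S$ and $f(x_i)\leq\ell_i-\gamma$ for $i\notin S$. The largest number of
such points is the fat-shattering dimension $\mathrm{fat}_\gamma(\F)$.
Convolution of measures on a group is written as a product, a group element
stands for its point mass, and $u_H$ is the uniform measure on a finite or
compact subgroup $H$. Constants $C$ may change from line to line.

\section{Symmetries and Decompositions}

Let $G$ be a countably infinite group. A random field $(X_g)_{g\in G}$ is {\bf
stationary} if $(X_{gh})_{g\in G}$ has the same law for every $h\in G$.
Equivalently, the action $(h\omega)_g=\omega_{gh}$ on $\mathcal{X}^G$ preserves
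its law. The field is a mixture of ergodic fields, and conditioning on the
invariant $\sigma$-field $\I$ selects the component which was realized.

Whatever $G$ is, stationarity does not force any decay of dependence. Take a
measure-preserving action of $G$ on a non-atomic space, draw one point $\omega$,
and set $X_g=g\omega$. For instance, $G=\SL_m(\Z)$ may act on a uniform point of
the torus $\R^m/\Z^m$. This field is ergodic, yet each of its values determines
all the others, so the $\alpha$- and $\beta$-dependence coefficients between any
two sites are as large as they can be.

A group has no natural first $n$ sites, so we must say where the learner looks.
A {\em sampling scheme} specifies, for each $n$, a joint law for sites
$g_1,\ldots,g_n$, which are drawn independently of the field. Deterministic
sites are a special case. Write
\[
\Gamma_n=\sup_{f\in\F}\left|\frac1n\sum_{i=1}^n f(X_{g_i})-\E[f(X_1)\mid\I]\right|
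\]
where $X_1$ is the value at the identity. The following is the definition of
\cite{SK}, applied to the family of all stationary fields.

\begin{definition}
The group $G$ {\em learns} $\F$ if there are a sampling scheme and a
sample-complexity function $s(\epsilon,\delta)$ such that
$\Prob{\Gamma_n\geq\epsilon}\leq\delta$ for all $n\geq s(\epsilon,\delta)$ and
all stationary fields indexed by $G$.
\end{definition}

For finite classes, the answer is classical. If $G$ has Kazhdan's property (T)
\cite{BHV}, lazy random walk averages converge in $L_2$ at a rate common to all
actions, and so $G$ learns every finite class. (For lattices, much finer ergodic
theorems are known \cite{GN}.) If $G$ lacks property (T), Connes and Weiss
\cite{CW} give ergodic fields of fair bits which, with high probability, are
constant on any prescribed finite set. Then $G$ cannot learn even one event.
This rules out $\Z$, $\Z^k$ and all infinite amenable groups, under any sampling
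scheme.

These facts do not settle the question for infinite classes. The known passage
from single functions to VC classes goes through bracketing numbers, and those
admit no bound in terms of VC dimension \cite[Prop.\ 1.7]{vH}. We will see that
property (T) really is too weak.

Our negative results all use one observation. Say that $\F$ {\bf traps} $G$ if,
for every finite $W\subset G$, there is an ergodic stationary field for which,
almost surely, some $f\in\F$ with mean at most $1/4$ has $f(X_g)\geq 3/4$ for all
$g\in W$. Then $G$ does not learn $\F$: given a scheme and an $n$, choose $W$ to
contain all $n$ sites with probability at least $1/2$, and it follows that
$\Prob{\Gamma_n\geq1/2}\geq 1/2$.

\section{Predictive PAC without Mixing}
\label{sec:main}

Fix a function $N$. If $G$ acts on a standard probability space $\Omega$,
preserving the measure, and $a$ is a finite signed measure on $G$, write
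$af(\omega)=\int f(g\omega)\,da(g)$. For such an $a$, and for a probability
measure $w$ on $G$, define
\[
\nrm{a}=\sup\ \E\sup_{f\in\F}|af|,\qquad
\bias(w)=\sup\ \E\sup_{f\in\F}\big|wf-\E[f\mid\I]\big|
\]
The outer suprema run over all such actions, and all classes on $\Omega$ obeying
$N$. These definitions also make sense for Borel actions of Lie groups, which we
will need in \S\ref{sec:sl}. Clearly $\nrm{\cdot}$ is a seminorm. Multiplying $a$
on the left by $h$ replaces $\F$ by $\F\circ h$, and multiplying on the right
replaces $\omega$ by $h\omega$. Neither changes $\nrm{a}$, so by convexity
\begin{equation}
\nrm{p\,a\,q}\leq\nrm{a}\quad\text{for all probability measures }p,q
\label{eq:ideal}
\end{equation}

A measure with small bias is all that the learner needs, however large its
support may be.

\begin{lemma}
\label{lem:sample}
Let $\F$ obey $N$, and let $p_n(\epsilon)$ be the supremum of
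$\Prob{\Gamma_n\geq\epsilon}$ over IID samples of size $n$. If the sites are
drawn independently from $w$, then every stationary field satisfies
\[
\Prob{\Gamma_n\geq\epsilon+\epsilon'}\leq p_n(\epsilon)+\bias(w)/\epsilon'
\]
In particular, $G$ learns $\F$ if $\inf_w\bias(w)=0$.
\end{lemma}
\textsc{Proof:} Given the field, the observations are IID from
$Q=\sum_g w(g)\delta_{X_g}$. Their empirical means are thus uniformly within
$\epsilon$ of the $Q$-means, except with probability $p_n(\epsilon)$. Markov's
inequality bounds the distance from the $Q$-means to the targets. Lastly,
$p_n(\epsilon)\to0$ for any class obeying a finite $N$ \cite{DGZ}. $\Box$

We will bound the bias by comparing averages at successive scales.

\begin{lemma}
\label{lem:cauchy}
Let $w_j$ be probability measures with $\sum_j\nrm{w_j-w_{j+1}}<\infty$. Suppose
that $w_jf\to\E[f\mid\I]$ weakly in $L_2$, for every action and every bounded
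$f$. Then $\bias(w_j)\leq\sum_{i\geq j}\nrm{w_i-w_{i+1}}$.
\end{lemma}
\textsc{Proof:} The right-hand side bounds the mean of
$\sum_{i\geq j}\sup_f|w_if-w_{i+1}f|$. Hence every $w_if$ converges almost
surely, necessarily to its weak limit. As $\F$ is countable, this random sum
almost surely dominates $\sup_f|w_jf-\E[f\mid\I]|$. $\Box$

The proof of the IID theorem introduces random signs by swapping independent
observations. We have no independent observations, but a commutation relation in
$G$ can produce the signs instead. Put
\[
\psi(k)=\inf_{0<\eta\leq 1}\left\{2\eta+\sqrt{N(\eta)2^{-k}}\right\}
\]

\begin{lemma}
\label{lem:signs}
Let $x,y:\Ftwo^k\to G$ be homomorphisms. Let $z$ commute with their images,
with $z^2=1$ and $x(a)y(b)=z^{a\cdot b}y(b)x(a)$ for all $a,b$. If $u_x,u_y$ are
uniform on the two images, then $\nrm{u_x(1-z)u_y}\leq\psi(k)$.
\end{lemma}
\textsc{Proof:} Let $a,b,c$ be uniform on $\Ftwo^k$. For fixed $\omega$, define
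\[
\varphi_f(b)=\E_a\big[f(x(a)y(b)\omega)-f(zx(a)y(b)\omega)\big]\in[-1,1]
\]
Since $x(a)y(b)x(c)=z^{b\cdot c}x(a+c)y(b)$, the value of $u_x(1-z)u_yf$ at the
point $x(c)\omega$ is the Fourier coefficient
$\hat\varphi_f(c)=\E_b[(-1)^{b\cdot c}\varphi_f(b)]$. That point has the same law
as $\omega$, so it is enough to bound $\E_c\sup_f|\hat\varphi_f(c)|$ for each
$\omega$.

Let $Q$ be the law of $z^ix(a)y(b)\omega$, where $i$ is a fair bit, and take an
$\eta$-net for $\F$ in $L_1(Q)$. For every $c$,
$|\hat\varphi_f(c)-\hat\varphi_h(c)|\leq2\nrm{f-h}_{L_1(Q)}$. By Parseval's
identity, $\E_c\hat\varphi_h(c)^2\leq2^{-k}$ for each $h$ in the net. Therefore
\[
\E_c\sup_f|\hat\varphi_f(c)|\leq2\eta+\Big(\sum_h\E_c\hat\varphi_h(c)^2\Big)^{1/2}
\leq2\eta+\sqrt{N(\eta)2^{-k}}\qquad\Box
\]

We now build a group in which this relation occurs at every scale. Consider the
vector space over $\Ftwo$ whose basis consists of the bit strings indexed by $\Z$
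with finitely many ones. Let $t$ shift a string up by one place. For
$\alpha,\beta\in\{0,1\}$, let $\pi_{\alpha\beta}$ change bit $0$ from $\beta$ to
$\alpha$, and annihilate strings whose bit $0$ is not $\beta$. Let $R$ be the
ring of operators generated by $t$, $t^{-1}$ and the $\pi_{\alpha\beta}$. For
$i\neq l$ and $r\in R$, let $e_{il}(r)$ be the $3\times3$ identity matrix with
$r$ inserted at position $(i,l)$. Our group, $G_\star$, is the one generated by
these matrices. For distinct $i,l,o$ they satisfy
\begin{equation}
e_{il}(r)e_{il}(r')=e_{il}(r+r'),\qquad[e_{il}(r),e_{lo}(r')]=e_{io}(rr')
\label{eq:steinberg}
\end{equation}
where $[g,h]=ghg^{-1}h^{-1}$, and $e_{io}(\cdot)$ commutes with both
$e_{il}(\cdot)$ and $e_{lo}(\cdot)$.

For $j\geq1$, let $D_j$ consist of all operators acting only on bits
$0,\ldots,j-1$. It contains $1$, and is the algebra of $k\times k$ matrices over
$\Ftwo$, with $k=2^j$. Splitting a matrix into four blocks gives
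\begin{equation}
D_{j+1}=\sum_{\alpha,\beta}\pi_{\alpha\beta}\,tD_jt^{-1}\label{eq:blocks}
\end{equation}
so $D_j\subset R$ for all $j$. Put $B_j=D_j+D_{j+1}t+t^{-1}D_{j+1}$. Since $D_j$
and $tD_jt^{-1}$ both lie in $D_{j+1}$, the space $B_j$ is closed under
multiplication by $D_j$ on either side. The {\em subgroups of level $j$} are the
three finite groups
\[
H_1=e_{12}(D_j),\qquad H_2=e_{23}(D_j),\qquad H_3=e_{31}(B_j)
\]
They increase with $j$. The {\em window} of level $j$ is $W_j=H_1H_2H_3$. The
three factors can be read off from the entries of their product, so the uniform
measure on $W_j$ is $w_j=u_{H_1}u_{H_2}u_{H_3}$, and $|W_j|\leq 2^{11k^2}$.

Triples of this kind are used by Ershov and Jaikin-Zapirain \cite{EJ}, following
\cite{DJ}, to prove property (T), and the use of large matrix algebras inside
groups of elementary matrices goes back to Kassabov \cite{Kassabov}. Lafforgue
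\cite{Lafforgue09} and Oppenheim \cite{Oppenheim15} use relatives of Lemma
\ref{lem:signs} in Banach spaces. In \cite{Oppenheim15}, nearly commuting
averages are iterated until they converge. That route is not available here,
because $\nrm{\cdot}$ is not an operator norm. We instead climb from level to
level, by means of two facts.

\begin{lemma}
\label{lem:commute}
Any two subgroups $X,Y$ of level $j$ satisfy $\nrm{u_Xu_Y-u_Yu_X}\leq\kappa_j$,
where $\kappa_j=2k\psi(k)$ and $k=2^j$.
\end{lemma}
\textsc{Proof:} Order the pair so that $X=e_{il}(P)$ and $Y=e_{lo}(P')$, where
$(P,P')$ is $(D_j,D_j)$, $(D_j,B_j)$ or $(B_j,D_j)$. Let $Z=e_{io}(P'')$, with
$P''$ the larger of $P$ and $P'$. By Eq.\ \ref{eq:steinberg}, $XYZ$ is a finite
group in which $Z$ is central, and its uniform measure is
$u_Xu_Zu_Y=u_Yu_Zu_X$.

Let $E_{pq}$ be the matrix units of $D_j$, and take $z=e_{io}(r)\in Z$. If
$P=D_j$, then $z=z_1\cdots z_k$ with $z_p=e_{io}(E_{pp}r)$. For each $p$, the maps
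\[
x(a)=e_{il}\Big(\sum_qa_qE_{pq}\Big),\qquad
y(b)=e_{lo}\Big(\sum_qb_qE_{qp}\,r\Big)
\]
take values in $X$ and $Y$, and the product of their two entries is
$(a\cdot b)E_{pp}r$. So $x,y,z_p$ meet the conditions of Lemma \ref{lem:signs}.
If $P=B_j$, the same holds with $z_p=e_{io}(rE_{pp})$ and the entries
$r\sum_qa_qE_{pq}$ and $\sum_qb_qE_{qp}$.

Since $u_X=u_Xu_x$ and $u_Y=u_yu_Y$, Eq.\ \ref{eq:ideal} gives
$\nrm{u_X(1-z_p)u_Y}\leq\psi(k)$. Writing
$1-z=\sum_pz_1\cdots z_{p-1}(1-z_p)$ and then averaging over $z\in Z$, we get
$\nrm{u_Xu_Y-u_Xu_Zu_Y}\leq k\psi(k)$. The conditions of Lemma \ref{lem:signs}
are symmetric in $x$ and $y$, so the same bound holds with $X$ and $Y$
exchanged. $\Box$

\begin{lemma}
\label{lem:words}
There is a constant $L$, independent of $j$, such that every element of a
subgroup of level $j+1$ is a product of at most $L$ elements of subgroups of
level $j$. The subgroups of level $1$ generate $G_\star$.
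\end{lemma}
\textsc{Proof:} For $b\in B_j$, we obtain in turn
\[
\begin{array}{lll}
e_{13}(1)=[e_{12}(1),e_{23}(1)],&e_{21}(b)=[e_{23}(1),e_{31}(b)],&e_{32}(b)=[e_{31}(b),e_{12}(1)],\\
e_{12}(b)=[e_{13}(1),e_{32}(b)],&e_{23}(b)=[e_{21}(b),e_{13}(1)],&e_{13}(b)=[e_{12}(b),e_{23}(1)]
\end{array}
\]
So every $e_{il}(b)$ is a word of bounded length at level $j$. Each
$r\in D_{j+1}$ is the product $(rt)t^{-1}$ of two elements of $B_j$. By Eq.\
\ref{eq:blocks}, each element of $D_{j+2}$, and hence of $B_{j+1}$, is then a sum
of boundedly many products of boundedly many elements of $B_j$. Eq.\
\ref{eq:steinberg} turns these sums and products into words. The second claim
follows in the same way, since $B_1$ generates the ring $R$. $\Box$

We can now state the central result.

\begin{theorem}
\label{thm:main}
The finitely generated group $G_\star$ learns every class obeying an $N$ with
$\int_0^1\log N(\eta)\,d\eta<\infty$. If $\F$ has VC dimension or
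pseudo-dimension at most $d$, then every stationary field indexed by $G_\star$
satisfies
\begin{equation}
\E\sup_{f\in\F}\left|\frac1{|W_j|}\sum_{g\in W_j}f(X_g)-\E[f(X_1)\mid\I]\right|
\leq Ck\,2^{-k/(d+2)},\qquad k=2^j\label{eq:rate}
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\textsc{Proof:} We first check that $\sum_j\kappa_j<\infty$. For $k$ large, let
$\eta_k=\inf\{\eta:N(\eta)\leq2^{k/2}\}$, so that $\psi(k)\leq2\eta_k+2^{-k/4}$.
If $\eta<\eta_k$, then $k<2\log_2N(\eta)$. Summing over large powers of two,
\[
\sum_kk\eta_k=\int_0^1\sum_kk\,\mathbf{1}\{\eta<\eta_k\}\,d\eta
\leq4\int_0^1\log_2N(\eta)\,d\eta<\infty
\]

Any factor of $w_j=u_{H_1}u_{H_2}u_{H_3}$ can be moved to either end by at most
two swaps. By Lemma \ref{lem:commute} and Eq.\ \ref{eq:ideal}, this costs at most
$2\kappa_j$, and the result is invariant on that side under the corresponding
subgroup. Hence $\nrm{w_jh-w_j}$ and $\nrm{hw_j-w_j}$ are at most $4\kappa_j$ when
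$h$ lies in a subgroup of level $j$. By the triangle inequality, they are at most
$4p\kappa_j$ when $h$ is a product of $p$ such elements.

Each element of $W_{j+1}$ is a product of at most $3L$ elements of level $j$, by
Lemma \ref{lem:words}, and each element of $W_j$ is a product of three elements
of level $j+1$. Therefore
\[
\nrm{w_j-w_{j+1}}\leq\nrm{w_j-w_jw_{j+1}}+\nrm{w_jw_{j+1}-w_{j+1}}
\leq12L\kappa_j+12\kappa_{j+1}
\]
which is summable. A single function obeys $N$, so $w_jf$ converges in $L_1$ for
every bounded $f$. Since $\nrm{w_jh-w_j}\to0$ for every $h$ of level $1$, the
limit is invariant under these $h$, and so under $G_\star$. Since
$\E[w_jf\mid\I]=\E[f\mid\I]$ for all $j$, the limit is $\E[f\mid\I]$. Lemma
\ref{lem:cauchy} now gives
\[
\bias(w_j)\leq12(L+1)\sum_{i\geq j}\kappa_i
\]
and Lemma \ref{lem:sample} gives the first claim.

For the second, take $N$ from Eq.\ \ref{eq:haussler}. We may assume
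$k\geq5(d+2)$, as otherwise Eq.\ \ref{eq:rate} is trivial for $C\geq 32$. The
choice $\eta=30\cdot2^{-k/(d+2)}$ shows $\psi(k)\leq61\cdot2^{-k/(d+2)}$. The
resulting bounds on $\kappa_j,\kappa_{j+1},\ldots$ fall by at least half at each
step, so their sum is at most twice the first. $\Box$

In words, for this group the ergodic theorem has a rate which is uniform over
the class, over all classes of the same dimension, and over all stationary laws.
The windows depend on none of these. They are large, but the learner need not
read them in full.

\begin{corollary}
\label{cor:iid}
A binary class is learned by $G_\star$ if and only if its VC dimension is finite.
If $n$ sites are drawn independently and uniformly from a window $W_j$ with
$2^j\geq n^2$, then every class of VC dimension or pseudo-dimension at most $d$
is learned with
\[
s(\epsilon,\delta)\leq C\,\frac{d+\log(1/\delta)}{\epsilon^2}
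\]
Moreover, if $n$ IID observations guarantee $(\epsilon,\delta)$ for such a class,
then $n$ sites from a large enough window guarantee any
$(\epsilon_1,\delta_1)$ with $\epsilon_1>\epsilon$ and $\delta_1>\delta$.
\end{corollary}
\textsc{Proof:} If $n$ exceeds the displayed bound with $C$ large, then
$p_n(\epsilon/2)\leq\delta/2$ \cite{LLS}. Also $k/(d+2)\geq4\sqrt{k}$, so the
right-hand side of Eq.\ \ref{eq:rate} is $O(4^{-n})$, and hence at most
$\epsilon\delta/4$. Lemma \ref{lem:sample} gives the sample complexity, and
letting $j\to\infty$ in that lemma gives the last claim. A binary class of
infinite VC dimension traps $G_\star$: use an IID field, uniform on a shattered
set of $4|W|$ points. $\Box$

IID fields are stationary, so the order of this bound cannot be improved. What
\cite{SK} obtained for exchangeable sequences thus also holds for a symmetry
whose extremal processes need not have any independence at all.

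\section{Fields Indexed by Integer Matrices}
\label{sec:sl}

The group $G_\star$ was made for the purpose. The same phenomenon occurs on the
classical groups $\SL_m(\Z)$, but only up to a complexity set by $m$. Let
$m\geq3$ and $r=\lfloor m/3\rfloor$, and fix $N(\eta)=A\eta^{-\nu}$ with
$\nu<r+1$. Choose $\theta\in(0,1/2)$ such that $(1+2\theta)\nu<r+1$. Until the end
of the proof of Theorem \ref{thm:sl}, constants may depend on $m,A,\nu,\theta$.

We work first in $\SL_m(\R)$. The plan is the one Lafforgue \cite{Lafforgue08}
introduced for strong property (T), as developed in high rank by de Laat, Mimura
and de la Salle \cite{LMS}: compare averages over parallel slices of a sphere,
then use that comparison to zigzag out to infinity. The spectral estimate and the
zigzag come from that work. The new step is to make the comparison uniform over
a class.

Let $U=\SO(r+2)$ act on the first $r+2$ coordinates, and let $V\subset U$ be the
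stabilizer of the first basis vector $\mathbf{e}_1$. Let $k_\tau$ rotate the first
two coordinates through the angle $\arccos\tau$.

\begin{lemma}
\label{lem:sphere}
For $|\tau|\leq1$, we have $\nrm{u_V(k_\tau-k_0)u_V}\leq C|\tau|^\theta$.
\end{lemma}
\textsc{Proof:} We may assume $|\tau|\leq1/2$. For $x$ in the sphere $S^{r+1}$,
let $T_\tau\varphi(x)$ be the average of $\varphi$ over
$\{y:\langle x,y\rangle=\tau\}$. On spherical harmonics of degree $\ell$, $T_\tau$
is multiplication by $p_\ell(\tau)=C_\ell^{r/2}(\tau)/C_\ell^{r/2}(1)$, a
normalized Gegenbauer polynomial. For $\ell\geq1$, on $[-1/2,1/2]$ one has
$|p_\ell|\leq C\ell^{-r/2}$ and $|p_\ell'|\leq C\ell^{1-r/2}$
\cite[\S\S 4.7, 7.33]{Szego}. Hence
\[
|p_\ell(\tau)-p_\ell(0)|\leq C\ell^{-r/2}\min(1,\ell|\tau|)
\leq C|\tau|^\theta\ell^{\theta-r/2}
\]
while the difference vanishes for $\ell=0$. So $T=T_\tau-T_0$ maps $L_2$ into the
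Sobolev space of order $r/2-\theta$, with norm at most $C|\tau|^\theta$. Sobolev's
embedding in dimension $r+1$ gives
\begin{equation}
\nrm{T\varphi}_{L_q}\leq C|\tau|^\theta\nrm{\varphi}_{L_2},\qquad
q=\frac{2(r+1)}{1+2\theta}>2\nu\label{eq:sobolev}
\end{equation}

Now fix $\omega$. For $x=g^{-1}\mathbf{e}_1$ with $g\in U$, put
$\varphi_f(x)=u_Vf(g\omega)$, which does not depend on the choice of $g$. The
value of $u_V(k_\tau-k_0)u_Vf$ at $g\omega$ is then $T\varphi_f(x)$. As $g\omega$
has the law of $\omega$, it suffices to bound $\E_x\sup_f|T\varphi_f(x)|$ for
uniform $x$. The map $f\mapsto\varphi_f$ is a contraction from $L_1(Q)$ to
$L_1(S^{r+1})$, where $Q$ is the law of $g\omega$ for uniform $g\in U$. So the
$\varphi_f$ have $2^{-i}$-nets $\Phi_i$ in $L_1$, consisting of at most
$A2^{i\nu}$ functions with values in $[0,1]$.

Discard the net points which approximate no $\varphi_f$. For $i\geq1$, link each
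member of $\Phi_i$ to a member of $\Phi_{i-1}$ within $L_1$ distance
$3\cdot 2^{-i}$, and link the members of $\Phi_0$ to zero. The difference $h$
along a link of level $i$ has $|h|\leq1$, so $\nrm{h}_{L_2}\leq2^{1-i/2}$. Let
$M_i(x)$ be the maximum of $|Th(x)|$ over these links. By Eq.\ \ref{eq:sobolev},
\[
\E_xM_i\leq\Big(\sum_h\nrm{Th}_{L_q}^q\Big)^{1/q}\leq C|\tau|^\theta\,2^{i\nu/q-i/2}
\]
Every net point has $|T\varphi|\leq\sum_iM_i$. Each of the countably many
$\varphi_f$ is an $L_2$ limit of net points, so it obeys the same bound almost
everywhere. Since $q>2\nu$, summing over $i$ finishes the proof. $\Box$

\begin{theorem}
\label{thm:sl}
For $m\geq3$, the group $\SL_m(\Z)$ learns every class with entropy exponent less
than $\lfloor m/3\rfloor+1$. In particular, it learns every class of VC dimension
or pseudo-dimension $d\leq m/3$, with
$s(\epsilon,\delta)=O((d+\log(1/\delta))/\epsilon^2)$.
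\end{theorem}
\textsc{Proof:} Let $K=\SO(m)$. For $g\in\SL_m(\R)$, the measure $u_Kgu_K$ depends
only on the unordered list of the logarithms of the singular values of $g$.
Suppose that such a list has $r$ entries equal to $c$, and two further entries
equal to $c+\alpha$, with $\alpha\neq0$. We claim that replacing these two by
$c+\alpha\pm \xi$, where $0\leq \xi\leq|\alpha|$, changes the measure by at most
\begin{equation}
Ce^{-\theta(|\alpha|-\xi)}\label{eq:move}
\end{equation}
in the seminorm. Indeed, order the list as $c+\alpha$, then $c+\alpha$, then the
$r$ entries $c$, then the rest. Let $b$ be the positive diagonal matrix whose
first entry is $e^{c/2+\alpha}$, whose next $r+1$ entries are $e^{c/2}$, and whose
other entries are the square roots of the remaining singular values. Then
$\det b=1$, and $b$ commutes with $V$. Thus
\[
u_K\,bk_\tau b\,u_K=u_Kb\,(u_Vk_\tau u_V)\,bu_K
\]
which is within $C|\tau|^\theta$ of its value at $\tau=0$, by Lemma
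\ref{lem:sphere} and Eq.\ \ref{eq:ideal}. Only the upper left block of $bk_\tau b$
depends on $\tau$. It is
\[
e^{c+\alpha}\begin{pmatrix}e^{\alpha}\tau&-\sqrt{1-\tau^2}\\
\sqrt{1-\tau^2}&e^{-\alpha}\tau\end{pmatrix}
\]
The displayed matrix, without its scalar factor, has determinant $1$, and its
squared entries sum to $2+4\tau^2\sinh^2\alpha$. Its singular values are therefore
$e^{\pm \xi}$ when $\tau=\sinh \xi/\sinh|\alpha|\leq e^{\xi-|\alpha|}$. This proves
the claim.

Write $[x,y,z]$ for the measure whose list has $r$ copies each of $x$, $y$ and
$z$, padded with zeros, and put $\sigma_\lambda=[2\lambda,-\lambda,-\lambda]$.
Apply Eq.\ \ref{eq:move} $r$ times with $c=2\lambda$, $\alpha=-3\lambda$ and
$\xi=2|\lambda|$. This leads from $\sigma_\lambda$ to
$[2\lambda,\lambda,-3\lambda]$. Applying it $r$ times with $c=-3\lambda$,
$\alpha=9\lambda/2$ and $\xi=|\lambda|/2$ leads from $\sigma_{-3\lambda/2}$ to the
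same measure. Hence
\[
\nrm{\sigma_\lambda-\sigma_{-3\lambda/2}}\leq Ce^{-\theta|\lambda|}
\]
The Howe-Moore theorem \cite{HM} says that, in a unitary representation of
$\SL_m(\R)$ without invariant vectors, all matrix coefficients vanish at
infinity. Applied to $K$-averaged vectors, it gives
$\sigma_\lambda f\to\E[f\mid\I]$ weakly as $|\lambda|\to\infty$. Lemma
\ref{lem:cauchy}, along the sequence $(-3/2)^j\lambda$, now shows that
$\bias(\sigma_\lambda)\leq Ce^{-\theta\lambda}$ for $\lambda\geq1$.

It remains to descend to $G=\SL_m(\Z)$, which we do by inducing the action. The
quotient $Y=\SL_m(\R)/G$ has an invariant probability measure. Choose a Borel
section $\zeta:Y\to\SL_m(\R)$, and put $\chi(g,y)=\zeta(gy)^{-1}g\zeta(y)\in G$. If
$G$ acts on $\Omega$, then $\SL_m(\R)$ acts on $Y\times\Omega$ by
$g(y,\omega)=(gy,\chi(g,y)\omega)$, preserving the product measure. The invariant
functions of this action are exactly the $G$-invariant functions of $\omega$.
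Regard a class on $\Omega$ as a class on $Y\times\Omega$. It still obeys $N$, and
its targets $\E[f\mid\I]$ are unchanged. Let $w$ be the law of $\chi(g,y)$, for
independent $g\sim\sigma_\lambda$ and uniform $y$. Then
$wf(\omega)=\E_y\,\sigma_\lambda f(y,\omega)$, so Jensen's inequality gives
$\bias(w)\leq\bias(\sigma_\lambda)$. Choose $\lambda$ so that this is at most
$4^{-n}$, and apply Lemma \ref{lem:sample} as in Corollary \ref{cor:iid}. $\Box$

The proof applies unchanged to any lattice in $\SL_m(\R)$. One might suspect that
the restriction on the exponent is an artifact of Sobolev's inequality, since all
of these groups have property (T). In fact it is necessary, up to a constant
factor.

\begin{theorem}
\label{thm:sllower}
For $m\geq3$, the group $\SL_m(\Z)$ fails to learn (a) some class with entropy
exponent at most $Cm$, where $C$ is an absolute constant, and (b) some binary
class of VC dimension at most $m(m+1)/2$.
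\end{theorem}
\textsc{Proof:} In each part we construct a finite class for every integer radius
$\rho\geq m$. The final class is their union, on the disjoint union of their
domains, with each function extended by zero. The domain for radius $\rho$ will be
a finite quotient $Y$ of $G=\SL_m(\Z)$, and the field will be $X_g=gy$ with $y$
uniform on $Y$. This field is stationary and ergodic.

(a) Let $\Lambda=\{c\in\Z^m:|c|\leq\rho\}$ and $J=|\Lambda|$. Choose $T$ so that
every minimally dependent list of vectors from $\Lambda$ satisfies a non-trivial
integer relation with coefficients at most $T$ in absolute value. Such a list has
at most $m+1$ members. Let $M$ be a multiple of $T!$ exceeding both $(m+1)T\rho$
and $4J$. Take $Y=\SL_m(\Z/M^J)$, and for $v\in(\Z/M^J)^m$ set
\[
f_v(h)=\frac1J\sum_{j=1}^J\mathbf{1}\{hv\in\Lambda\bmod M^j\}
\]
The conditions in this sum are nested. With $v=y^{-1}\mathbf{e}_1$, we have
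$f_v(X_g)=1$ whenever $|g\mathbf{e}_1|\leq\rho$. The mean of this $f_v$ is at most
$J/M<1/4$, since the orbit of $\mathbf{e}_1$ modulo $M$ has at least $M$ points.
So the union over $\rho$ traps $G$.

To bound the entropy, we first show $\mathrm{fat}_{1/J}\leq10m$ for the class of
radius $\rho$. Let $h_0,\ldots,h_p$ be $1/J$-shattered. There are then integers
$j_i\geq1$ such that a high value at $h_i$ implies
$h_iv\in\Lambda\bmod M^{j_i+1}$, and a low value implies
$h_iv\notin\Lambda\bmod M^{j_i}$. Say that $j_0$ is the largest. For
$S\subseteq\{1,\ldots,p\}$, let $v_S$ be high on $S\cup\{0\}$ and low elsewhere.
Choose $c_S\in\Lambda$ with $h_0v_S\equiv c_S\bmod M^{j_0+1}$, so that
\[
h_ih_0^{-1}c_S\equiv h_iv_S\pmod{M^{j_i+1}}
\]
When $i\in S$, both sides are congruent to some $c_{iS}\in\Lambda$.

Fix $i$, and let $V_i$ be the real span of the $c_S$ with $S\ni i$. A minimal
relation $\sum a_Sc_S=0$ among these vectors, with $|a_S|\leq T$, gives
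$\sum a_Sc_{iS}\equiv0\bmod M$. The latter sum has length less than $M$, so it is
zero. Minimal relations span all relations, and so there is a linear map $A_i$ on
$V_i$ with $A_ic_S=c_{iS}$ for all $S\ni i$. We claim that
\begin{equation}
i\in S\iff c_S\in V_i\ \text{ and }\ |A_ic_S|\leq\rho\label{eq:ellipsoid}
\end{equation}
The forward implication is clear. Conversely, if $c_S\in V_i$, a minimal relation
gives $ac_S=\sum_{S'\ni i}a_{S'}c_{S'}$ with integer coefficients and
$1\leq a\leq T$. Then
\[
a\,h_iv_S\equiv\sum_{S'\ni i}a_{S'}c_{iS'}=aA_ic_S\pmod{M^{j_i+1}}
\]
As $a$ divides $M$, the vector $A_ic_S$ is integral, and is congruent to $h_iv_S$
modulo $M^{j_i}$. If its length is at most $\rho$, then $v_S$ cannot be low at
$h_i$. This proves Eq.\ \ref{eq:ellipsoid}.

The right-hand side of Eq.\ \ref{eq:ellipsoid} is decided by the signs of two
quadratic polynomials in $c_S$. By Warren's bound, in the form of \cite{GJ},
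$l\geq m$ polynomials of degree at most $2$ in $m$ variables have at most
$(16el/m)^m$ sign patterns, zeros included. So either $2p<m$ or
$2^p\leq(32ep/m)^m$, and in both cases $p<10m$.

Mendelson and Vershynin \cite{MV} show that every class has $\eta$-nets, in any
$L_2(Q)$, of size $(2/\eta)^{C\,\mathrm{fat}_{c\eta}}$, for absolute constants
$C,c>0$. When $c\eta\geq1/J$, this is at most $(2/\eta)^{10Cm}$. When $c\eta<1/J$,
we argue directly. Call a residue $v\bmod M^j$ heavy if
$Q\{h:hv\in\Lambda\bmod M^j\}>\eta$. Each $h$ belongs to at most $J$ of these
events, so for each $j$ at most $J/\eta$ residues are heavy. Truncating the sum
defining $f_v$ after its last heavy term costs at most $\eta$ in $L_1(Q)$, and the
truncated sum is determined by that heavy residue. This gives a net of size
$1+J^2/\eta\leq1+c^{-2}\eta^{-3}$.

Neither bound depends on $\rho$. A measure on the disjoint union gives mass above
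$\eta$ to fewer than $1/\eta$ domains, and functions on the other domains are
within $\eta$ of zero. Taking the union thus adds at most one to the exponent.

(b) Let $B=\{g\in G:\mathrm{tr}(g^{\top}g)\leq\rho^2\}$, a finite set containing
the identity. Take $Y=\SL_m(\Z/M)$, with $M$ so large that reduction modulo $M$ is
injective on $BB^{-1}B$ and $|Y|\geq4|B|$. The concepts are the sets $By$, for
$y\in Y$. Each has measure at most $1/4$, and $X_g\in By$ for all $g\in B$. So the
union over $\rho$ traps $G$.

A non-empty shattered set $S$ lies in one concept. After a right translation, we
may identify it with a subset of $B$. A concept meeting $S$ is the image of $Bb$
for some $b\in B^{-1}B$. By injectivity, it cuts out
\[
\{h\in S:hb^{-1}\in B\}=\{h\in S:\rho^2-\mathrm{tr}(h^{\top}hP)\geq0\},
\qquad P=(b^{\top}b)^{-1}
\]
The empty set has the latter form as well, with $P$ a large multiple of the
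identity. As $P$ ranges over the symmetric matrices, the functions
$\rho^2-\mathrm{tr}(h^{\top}hP)$ form a translate of a vector space of dimension at
most $m(m+1)/2$. The sets where they are non-negative therefore shatter at most
that many points \cite{WD}. $\Box$

For example, $\SL_3(\Z)$ learns every class of VC dimension one, but misses a
class of VC dimension at most six. Yet it has property (T) with respect to all
uniformly convex Banach spaces \cite{Oppenheim23}. Learning every VC class is thus
not a consequence of that much stronger form of property (T) either.

\section{Real-Valued Functions}

The last question raised in \cite{SK} is how predictive PAC learning extends to
real-valued functions. For IID data, uniform convergence holds exactly when the
fat-shattering dimension is finite at every scale \cite{Alon}. Theorem
\ref{thm:main} already covers many nonparametric classes, such as those obeying
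$N(\eta)=\exp(A\eta^{-p})$ with $p<1$. It is natural to hope that a better group
would cover all of them. None does.

\begin{theorem}
\label{thm:fat}
Every countably infinite group fails to learn some class whose fat-shattering
dimension is finite at every scale.
\end{theorem}
\textsc{Proof:} Let $\Sigma_4\subseteq\Sigma_5\subseteq\cdots$ be finite symmetric
sets which contain the identity and exhaust $G$. Fix $j\geq4$ and put $r=2^j$.
Choose a finite $B_0\subset G$ with $|\Sigma_j|^r2^{-|B_0|}\leq1/4$, and let
$B=B_0\Sigma_j^r$. Join two patterns $p,q\in\{0,1\}^B$ by an edge if, for some
$\sigma\in\Sigma_j$, we have $q_g=p_{g\sigma}$ whenever both sides are defined.
With $\mathrm{dist}$ the graph distance, set
\[
f_p(q)=\max\left\{0,\ 1-j^{-1}\log_2(1+\mathrm{dist}(p,q))\right\}
\]
Let $\F$ be the union of these classes over $j$, on disjoint domains, again
extending by zero.

Take IID fair bits $(\xi_g)_{g\in G}$, and put $X_h=(\xi_{gh})_{g\in B}$. This is
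an ergodic stationary field with uniform marginals. For $p=X_1$ and
$\sigma\in\Sigma_j$, we have $f_p(X_\sigma)\geq1-1/j\geq3/4$. If $f_p(q)>0$, then
$\mathrm{dist}(p,q)<r$, so there is an $h\in\Sigma_j^r$ with $q_g=p_{gh}$ for all
$g\in B_0$. The mean of $f_p$ is therefore at most
$|\Sigma_j|^r2^{-|B_0|}\leq1/4$. Hence $\F$ traps $G$.

The points of a $\gamma$-shattered set have levels at least $\gamma$, so some
function is positive on all of them. They thus lie in a single domain, say the
$j$th. There, $f_p(q)=f_q(p)$, and the triangle inequality gives
\[
f_p(q)\geq\min\{f_p(p'),f_{p'}(q)\}-1/j
\]
Suppose that $q_1,q_2$ are $\gamma$-shattered at levels $\ell_1\leq\ell_2$. A
function which is high on both shows that $f_{q_2}(q_1)\geq\ell_1+\gamma-1/j$. Any
$f_p$ which is high on $q_2$ then has $f_p(q_1)\geq\ell_1+\gamma-2/j$. One such
function must be low on $q_1$, which forces $j\leq1/\gamma$. Only finitely many
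domains satisfy this, and each is finite. So $\mathrm{fat}_\gamma(\F)<\infty$.
$\Box$

\section{Discussion and future work}

Distribution-free learning does not require dependence to decay. It can come
entirely from the relations which hold in the symmetry group, and how much can be
learned depends on the group. Without property (T), not even one event is
learned. On $\SL_m(\Z)$, classes are learned up to an entropy exponent of order
$m$. On $G_\star$, all VC classes are learned as quickly as from IID data.
Exchangeability remains stronger than stationarity on any infinite countable
group, since it transfers every IID bound \cite{SK}, including the one for the
class in Theorem \ref{thm:fat}.

Several questions remain. For binary classes on $\SL_m(\Z)$, we have placed the
critical VC dimension only between $m/3$ and $m(m+1)/2$. We do not know whether
some group can improve on the entropy integral in Theorem \ref{thm:main}. Our
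negative results concern empirical means, as does the definition in \cite{SK},
and do not address other estimators. Finally, we have no algebraic description of
the groups which learn every VC class.

\end{document}
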